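# Stochastic Regularized Dual Averaging over Many Passes: Risk Bounds and a Sharp Regularization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic regularized dual averaging (RDA) is designed to exploit an $\ell_1$ penalty. However, when it resamples a training set of size $n$ in dimension $d$, the available $O(1/\sqrt n)$ excess risk bound for smooth convex losses requires a regularization parameter $\lambda\lesssim n^{-3/2}d^{-1/2}$ in almost every iteration. We remove this restriction and identify what replaces it. For a bounded number of passes, optimistic and dimension-free rates hold with arbitrary convex regularizers. For any number of passes, with step sizes summing to $\sqrt n$, the excess risk is at most of order $\lambda+n^{-1/2}+(n\lambda)^{-2}$, up to a factor $\ln d$. We prove a matching lower bound that takes effect after $O(\ln n)$ passes. Up to logarithmic factors, the optimal rate therefore holds for $n^{-3/4}\le\lambda\le n^{-1/2}$, and both exponents are sharp. At $\lambda=1/n$, stochastic RDA can have constant excess risk on a noiseless problem that it learns at $\lambda=0$.

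**Index Terms:** Regularized dual averaging, excess population risk, multi-pass training, overfitting, lower bounds.

## I. Introduction

High-dimensional models are commonly trained by stochastic gradient methods with a penalty that promotes sparsity. Stochastic regularized dual averaging (RDA) [21] is a standard method for this task. It thresholds the sum of all past gradients, so that a penalty $\lambda\|\mathbf w\|_1$ sets to zero every coordinate whose average gradient is at most $\lambda$ in absolute value.

The classical theory of RDA bounds the objective from which the gradients are sampled. When examples are reused, this is the training objective. Lei, Wang and Yuan [11] recently gave the first bounds on the population risk $L$ in this situation. For smooth convex losses and $t\asymp n$ iterations, their main result gives the optimistic rate

$$\varepsilon_n:=\sqrt{L(\mathbf w^*)/n}+1/n ,$$

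where $\mathbf w^*$ minimizes $L$. It requires $\lambda_k\lesssim\varepsilon_n/(n\sqrt d)$ outside a short final stretch of iterations. This is smaller by a factor $n\sqrt d$ than the level at which the bias of the penalty becomes visible. We ask whether the restriction comes from the analysis or from the algorithm, and find that the answer depends on the number of passes. Our contributions are the following.

1. We prove an excess risk bound that holds for any number of passes and whose overfitting term *decreases* with $\lambda$ (Theorem 1). It gives the rate $\varepsilon_n+\ln(2d)/n$ for every $t\ge n$ with a constant regularization parameter, and it extends to other norm penalties.
2. For $t\asymp n$, we obtain the rate $\varepsilon_n$ for all convex regularizers whose average value at $\mathbf w^*$ is $O(\varepsilon_n)$, with no dependence on $d$ (Theorem 3). This contains [11, Corollary 6] and enlarges the admissible constant $\lambda$ by the factor $n\sqrt d$.
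3. We show that the overfitting term of Theorem 1 is attained, up to a factor $\ln d$, after $O(\ln n)$ passes (Theorem 4). This determines the worst-case risk as a function of $\lambda$ and gives the threshold $n^{-3/4}$ (Corollary 5).

**Technical contributions.** The analysis in [11] compares runs on neighboring datasets. Our upper bounds make no such comparison. We show that the output of RDA has a small empirical Bregman divergence from $\mathbf w^*$ and lies in an $\ell_1$ ball whose radius $B$ is the optimization accuracy divided by $\lambda$. For any smooth convex loss, passing from the empirical to the population divergence on this ball costs only $B^2\ln(2d)/n$. This is the square of the usual uniform convergence rate, which is why $\lambda$ can be much smaller than $n^{-1/2}$.

For the lower bound, we use soft thresholding as an amplifier. A coordinate that equals zero still accumulates gradients, and their sum affects the iterate later. We prescribe a family of trajectories in which a faint record of the sample is encoded and then enlarged in finitely many stages, until it fills the available $\ell_1$ ball. We then prove that a single smooth convex loss generates all these trajectories exactly.

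Section II reviews related work and Section III fixes the setting. Section IV states the results, Sections V and VI prove them, and Section VII concludes.

## II. Related Work

We discuss the work closest to our results and indicate the ideas that we borrow.

**Dual averaging and stability.** Dual averaging is due to Nesterov [16], and its stochastic composite form to Xiao [21]. Stability bounds for stochastic gradient descent (SGD) on smooth convex losses appear in [8], [12], and [11] develops them for RDA. Vansover-Hager et al. [20] show that mirror descent with a suitably constructed nonquadratic potential can be exponentially sensitive to its initialization. Like theirs, our construction uses one coordinate as a clock. Our result concerns the population risk under the standard $\ell_1$ penalty.

**Generalization in stochastic convex optimization.** Optimistic rates for smooth losses go back to Srebro et al. [17]. Carmon et al. [6] use the nonnegativity of the Bregman divergence at $\mathbf w^*$ to obtain the rate $\widetilde O(d/n+1/\sqrt n)$ for empirical risk minimizers. We adopt this idea and replace their covering argument by a localized Gaussian comparison, in the spirit of [1], [14]. The resulting estimate is related to restricted strong convexity [15]. Koren et al. [9] analyze $n$ steps of with-replacement SGD by observing that examples not yet drawn are fresh. Theorem 3 builds on that observation.

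**Lower bounds.** Feldman [7] uses codes to construct empirical minimizers that overfit. Livni [13] steers gradient descent to such points, and Burla and Livni [4] link a record of the sample to a codeword through a convex function. Vansover-Hager et al. [19] show that with-replacement SGD can overfit after $O(n\ln n)$ steps, once it has seen every example. We follow this general plan of recording and encoding the sample. The constructions in [4], [13], [19] use nonsmooth losses. Ours is smooth and relies on the interpolation theorem of Taylor et al. [18].

## III. Problem Setup

Let $S=(\mathbf z_1,\dots,\mathbf z_n)$ be an i.i.d. sample from a distribution $\mathbb P$. For a loss $\ell(\mathbf w;\mathbf z)$ with $\mathbf w\in\mathbb R^d$, the population and empirical risks are

$$L(\mathbf w)=\mathbb E_{\mathbf z}[\ell(\mathbf w;\mathbf z)],\qquad L_S(\mathbf w)=\frac1n\sum_{i=1}^n\ell(\mathbf w;\mathbf z_i).$$

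We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Unless stated otherwise, $\lesssim$ hides absolute constants.

### A. Losses and Bregman Divergences

As in [11], we assume throughout that each $\ell(\cdot;\mathbf z)$ is nonnegative, convex and $\alpha$-smooth, meaning that its gradient is $\alpha$-Lipschitz. We also assume that $L$ has a minimizer $\mathbf w^*$ with $L^*:=L(\mathbf w^*)<\infty$. Define

$$\xi_{\mathbf z}=\nabla\ell(\mathbf w^*;\mathbf z),\qquad D_{\mathbf z}(\mathbf w)=\ell(\mathbf w;\mathbf z)-\ell(\mathbf w^*;\mathbf z)-\langle\xi_{\mathbf z},\mathbf w-\mathbf w^*\rangle ,$$

and let $D=\mathbb E_{\mathbf z}D_{\mathbf z}$ and $D_S=\frac1n\sum_iD_{\mathbf z_i}$.

A nonnegative $\alpha$-smooth function $f$ satisfies $\|\nabla f\|^2\le2\alpha f$ [17]. Hence $\|\xi_{\mathbf z}\|^2\le2\alpha\ell(\mathbf w^*;\mathbf z)$, and $\sqrt{D_{\mathbf z}}$ and $\sqrt D$ are $\sqrt{\alpha/2}$-Lipschitz. Since $0\le D_{\mathbf z}(\mathbf w)\le\frac\alpha2\|\mathbf w-\mathbf w^*\|^2$, the optimality of $\mathbf w^*$ gives $\mathbb E\xi_{\mathbf z}=0$. Therefore

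$$L(\mathbf w)-L^*=D(\mathbf w).\tag{III.1}$$

### B. Stochastic Regularized Dual Averaging

**Definition 1.** Let $r_k:\mathbb R^d\to\mathbb R_+$ be convex, let $R_k=\sum_{l=1}^kr_l$, and let $2\alpha\le\beta_0\le\beta_1\le\cdots$. Draw $j_1,j_2,\dots$ independently and uniformly from $[n]$. Stochastic RDA sets $\mathbf w_1=0$ and

$$\mathbf w_{k+1}=\arg\min_{\mathbf w}\Big\{\sum_{l=1}^k\langle\nabla\ell(\mathbf w_l;\mathbf z_{j_l}),\mathbf w\rangle+R_k(\mathbf w)+\frac{\beta_k}2\|\mathbf w\|^2\Big\}.\tag{III.2}$$

Its output after $t$ iterations is $\bar{\mathbf w}_t=\frac1t\sum_{k=1}^t\mathbf w_k$.

The initial point is the minimizer in (III.2) for $k=0$. For constant $\beta_k$, the output is the average studied in [11]. Our bounds involve the step-size sum $\tau$ and the accuracy $\mathcal E$, defined by

$$\tau=\sum_{k=1}^t\frac1{\beta_{k-1}},\qquad \mathcal E=\frac{R_t(\mathbf w^*)+\beta_t\|\mathbf w^*\|^2}t+\alpha\tau L^*\Big(\frac1n+\frac1t\Big).\tag{III.3}$$

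## IV. Main Results

We first give upper bounds for arbitrary and for bounded numbers of passes, and then lower bounds. Table I compares them with [11].

**TABLE I:** Worst-case excess risk for $r_k=\lambda\|\cdot\|_1$, constant $\beta_k$ and $\tau\asymp\sqrt n$.

| Result | Iterations | Range of $\lambda$ | Excess population risk |
|---|---|---|---|
| [11, Cor. 6] | $t\asymp n$ | $\lambda\lesssim n^{-3/2}d^{-1/2}$ | $O(n^{-1/2})$ |
| Thm 3 | $t\asymp n$ | $\lambda\ge0$ | $O(\lambda+n^{-1/2})$ |
| Thm 1 | any $t\ge n$ | $\lambda>0$ | $O\big(\lambda+n^{-1/2}+\frac{\ln(2d)}n+\frac{\ln(2d)}{(n\lambda)^2}\big)$ |
| Cor. 5 | any $t\ge Cn\ln n$ | $1/n\le\lambda\le1$ | $\Omega\big(\lambda+n^{-1/2}+\frac1{(n\lambda)^2}\big)$ |

Note: here $\alpha=1$, $\|\mathbf w^*\|_1\le1$ and $\ell(\mathbf w^*;\mathbf z)\le1$. The lower bound requires $d\ge Cn$.

### A. Any Number of Passes

Let $\|\cdot\|_\diamond\ge\|\cdot\|$ be a norm, and let $\omega=\mathbb E\sup_{\|\mathbf u\|_\diamond\le1}\langle\boldsymbol\gamma,\mathbf u\rangle$, where $\boldsymbol\gamma$ is a standard Gaussian vector. For the $\ell_1$ norm, $\omega^2\le2\ln(2d)$. For the nuclear norm on $d_1\times d_2$ matrices, $\omega\le\sqrt{d_1}+\sqrt{d_2}$.

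**Theorem 1** (Excess population risk). *Assume $r_k\ge\lambda\|\cdot\|_\diamond$ for all $k$, where $\lambda>0$.*

*(a) For every $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$L(\bar{\mathbf w}_t)-L^*\lesssim\frac{\mathcal E}\delta+\frac{\alpha(\omega^2+\ln(2/\delta))}{n\lambda^2}\Big(\frac{\mathcal E}\delta\Big)^2 .$$

*(b) Let $M=\|\max_{i\in[n]}\ell(\mathbf w^*;\mathbf z_i)\|_{L^3}$. If $t\ge n$ and $\alpha\tau\le n$, then*

$$\mathbb E[L(\bar{\mathbf w}_t)]-L^*\lesssim\mathcal E+\frac Mn+\frac{\alpha(\omega^2+1)}{n\lambda^2}\Big(\mathcal E+\frac Mn\Big)^2 .$$

**Remark 1.** Part (a) makes the same assumptions on the loss as [11, Theorem 5]. Part (b) adds a moment condition at the single point $\mathbf w^*$. Neither part assumes Lipschitz continuity or a linear model. In [11], the effect of the regularizer on generalization is bounded by a multiple of $d\lambda^2$. Here it is bounded by a multiple of $\mathcal E^2\ln(2d)/\lambda^2$.

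The next corollary specializes the theorem to the $\ell_1$ penalty.

**Corollary 2.** *Let $\alpha=1$, $\|\mathbf w^*\|_1\le1$, $\ell(\mathbf w^*;\mathbf z)\le1$ and $r_k=\lambda\|\cdot\|_1$. For any $t\ge n$, take $\beta_k\equiv2t\varepsilon_n$ and*

$$\sqrt{\varepsilon_n\ln(2d)/n}\ \le\ \lambda\ \le\ \varepsilon_n+\ln(2d)/n .$$

*Then $\mathbb E[L(\bar{\mathbf w}_t)]-L^*\lesssim\sqrt{L^*/n}+\ln(2d)/n$.*

This interval is never empty. When $L^*\asymp1$, its left endpoint has order $n^{-3/4}\sqrt{\ln(2d)}$.

### B. A Bounded Number of Passes

When $t/n$ is bounded, neither the dimension nor a lower bound on the regularizer is needed.

**Theorem 3** (Dimension-free excess risk). *For all convex regularizers $r_k\ge0$ and all $t\ge1$,*

$$\mathbb E[L(\bar{\mathbf w}_t)]-L^*\lesssim e^{t/n}\,\mathcal E .$$

**Remark 2.** Treat $\alpha$ and $\|\mathbf w^*\|_1$ as constants, as in [11], and take $t\asymp n$, $\beta_k\equiv\beta\asymp n\varepsilon_n$ and $r_k=\lambda_k\|\cdot\|_1$. Theorem 3 gives the rate $\varepsilon_n$ whenever $\frac1t\sum_k\lambda_k\lesssim\varepsilon_n$. Both schedules in [11, Corollary 6] meet this condition, and so does $\lambda_k\equiv\varepsilon_n$.

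### C. Lower Bounds

In this subsection $\alpha=1$, $r_k=\lambda\|\cdot\|_1$ and $\beta_k\equiv t/\tau$.

**Theorem 4** (Lower bound). *For every $\kappa\in(0,1/2]$ there are $c,C>0$ with the following property. Suppose that*

$$n\ge C,\quad t\ge Cn\ln n,\quad n^\kappa\le\tau\le n,\quad Cn\le d\le n^{1/\kappa},\quad0<\lambda\le c/\sqrt{n\tau}.$$

*Then there is a problem in $\mathbb R^d$ with nonnegative, convex, $1$-smooth losses, $\|\mathbf w^*\|_1\le1$ and $L^*=0$, such that with probability at least $1-1/n$,*

$$\min\{L(\bar{\mathbf w}_t),L(\mathbf w_{t+1})\}\ \ge\ c\min\Big\{1,\ \frac1{n\lambda^2\tau^2},\ d\lambda^2\tau^2\Big\}.$$

Together, Theorems 1 and 4 determine the worst-case risk up to a factor $\ln d$.

**Corollary 5.** *There is an absolute constant $C$ such that the following holds. Let $n\ge C$, $t\ge Cn\ln n$, $d\ge Cn$, $\sqrt n\le\tau\le n$ and $1/(\tau\sqrt n)\le\lambda\le1$. Let $\mathfrak R$ be the supremum of $\mathbb E[L(\bar{\mathbf w}_t)]-L^*$ over all problems in $\mathbb R^d$ with $\|\mathbf w^*\|_1\le1$, $\ell(\mathbf w^*;\mathbf z)\le1$ and $L^*\le n/\tau^2$. Then*

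$$\lambda+\frac1\tau+\frac1{n\lambda^2\tau^2}\ \lesssim\ \mathfrak R\ \lesssim\ \lambda+\frac1\tau+\frac{\ln d}n\Big(1+\frac1{\lambda^2\tau^2}\Big).$$

**Remark 3.** Take $\tau=\sqrt n$ in Theorem 4. The rate $n^{-1/2}$ fails whenever $n^{-3/4}d^{-1/2}\ll\lambda\ll n^{-3/4}$, and the risk is bounded below by a constant for $(nd)^{-1/2}\le\lambda\le1/n$. At $\lambda=0$, RDA is SGD, and [11, Theorem 5] with $\gamma=\sqrt n$ gives the rate $n^{-1/2}$ on the same problems. So a weak penalty can cause overfitting that a stronger penalty removes. In particular, any multi-pass guarantee of the rate $n^{-1/2}$ that covers *all* $\lambda$ below some level must let that level decay at least like $d^{-1/2}$.

**Remark 4.** The regularizer-dependent sum in the stability bound of [11, Theorem 3] cannot be deleted. On our instance, Lemma 7 below gives $\frac1t\sum_k\mathbb E[L_S(\mathbf w_k)]\lesssim1/\tau$. Without that sum, the squared on-average model stability of $\bar{\mathbf w}_t$ would be $O(\tau/n^2)$. Then [11, Lemma 1(a)] with $\gamma=1$ would give $\mathbb E[L(\bar{\mathbf w}_t)]\lesssim1/\tau$, contradicting Theorem 4.

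## V. Proofs for the Upper Bounds

The following lemma collects the classical inequalities that we use.

**Lemma 6.** *Let $1\le p\le6$.*

*(a) (Burkholder–Davis–Gundy [3].) A martingale with $U_0=0$ satisfies*
$$\big\|\max_s|U_s|\big\|_{L^p}\lesssim\Big\|\Big(\sum_k(U_k-U_{k-1})^2\Big)^{1/2}\Big\|_{L^p}.$$
*For random variables $X_k\ge0$ and a filtration $(\mathcal F_k)$, we have $\|\sum_k\mathbb E[X_k\mid\mathcal F_{k-1}]\|_{L^p}\lesssim\|\sum_kX_k\|_{L^p}$.*

*(b) (Hoffmann-Jørgensen [10, Chapter 6].) Independent random vectors satisfy*
$$\Big\|\sum_kX_k\Big\|_{L^p}\lesssim\mathbb E\Big\|\sum_kX_k\Big\|+\big\|\max_k\|X_k\|\big\|_{L^p}.$$

*(c) (Sudakov–Fernique [10, Chapter 3].) If two separable centered Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup_aX_a\le\mathbb E\sup_aY_a$.*

*(d) (Talagrand–Bousquet [2].) Consider a separable class of functions with values in $[0,b]$ and variances at most $v$, and let $Z=\sup_f|\frac1n\sum_if(\mathbf z_i)-\mathbb Ef|$. For $u>0$, with probability at least $1-e^{-u}$,*
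$$Z\le2\mathbb EZ+\sqrt{2vu/n}+2bu/n.$$

### A. Proofs on Optimization Error Bounds

We need moment bounds on the empirical divergence and on the size of the penalty.

**Lemma 7.** *Let $X=\frac1t\sum_{k=1}^t\big(D_S(\mathbf w_k)+r_k(\mathbf w_{k+1})+r_k(\mathbf w^*)\big)$. Then $\mathbb EX\lesssim\mathcal E$. If $t\ge n$ and $\alpha\tau\le n$, then $\|X\|_{L^3}\lesssim\mathcal E+M/n$.*

*Proof.* Write $g_k=\nabla\ell(\mathbf w_k;\mathbf z_{j_k})$, $\xi_k=\xi_{\mathbf z_{j_k}}$ and $D_k=D_{\mathbf z_{j_k}}$. We begin with the standard regret argument [21]. Let $\Phi_k$ be the objective in (III.2). Since $\beta_k\ge\beta_{k-1}$, and $\Phi_{k-1}$ is $\beta_{k-1}$-strongly convex with minimizer $\mathbf w_k$,

$$\begin{aligned}\Phi_k(\mathbf w_{k+1})-\Phi_{k-1}(\mathbf w_k)&\ge\frac{\beta_{k-1}}2\|\mathbf w_{k+1}-\mathbf w_k\|^2+\langle g_k,\mathbf w_{k+1}\rangle+r_k(\mathbf w_{k+1})\\&\ge\langle g_k,\mathbf w_k\rangle-\frac{\|g_k\|^2}{2\beta_{k-1}}+r_k(\mathbf w_{k+1}).\end{aligned}$$

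Sum over $k\le s$, and use $\Phi_0(\mathbf w_1)=0$ and $\Phi_s(\mathbf w^*)\ge\Phi_s(\mathbf w_{s+1})+\frac{\beta_s}2\|\mathbf w_{s+1}-\mathbf w^*\|^2$. With $A=R_t(\mathbf w^*)+\frac{\beta_t}2\|\mathbf w^*\|^2$, we obtain for $0\le s\le t$

$$\sum_{k=1}^s\Big(\langle g_k,\mathbf w_k-\mathbf w^*\rangle-\frac{\|g_k\|^2}{2\beta_{k-1}}+r_k(\mathbf w_{k+1})\Big)+\frac{\beta_s}2\|\mathbf w_{s+1}-\mathbf w^*\|^2\le A.\tag{V.1}$$

We have $g_k=\xi_k+\nabla D_k(\mathbf w_k)$. The function $D_k$ is convex and $\alpha$-smooth, and it vanishes at $\mathbf w^*$ together with its gradient. Using also $\beta_{k-1}\ge2\alpha$, we get

$$\langle\nabla D_k(\mathbf w_k),\mathbf w_k-\mathbf w^*\rangle\ge D_k(\mathbf w_k)+\frac{\|\nabla D_k(\mathbf w_k)\|^2}{2\alpha},\qquad\frac{\|g_k\|^2}{2\beta_{k-1}}\le\frac{\|\xi_k\|^2}{\beta_{k-1}}+\frac{\|\nabla D_k(\mathbf w_k)\|^2}{2\alpha}.$$

Let $V=\sum_{k=1}^t\|\xi_k\|^2/\beta_{k-1}$. Then (V.1) implies

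$$Y_s:=\sum_{k=1}^s\big(D_k(\mathbf w_k)+r_k(\mathbf w_{k+1})\big)+\frac{\beta_s}2\|\mathbf w_{s+1}-\mathbf w^*\|^2\le A+V-\sum_{k=1}^s\langle\xi_k,\mathbf w_k-\mathbf w^*\rangle.\tag{V.2}$$

Set $Y=\max_{0\le s\le t}Y_s$, $\bar\xi=\frac1n\sum_i\xi_{\mathbf z_i}$ and $Q=V+t\tau\|\bar\xi\|^2$. Since $\|\mathbf w_k-\mathbf w^*\|^2\le2Y/\beta_{k-1}$, the Cauchy–Schwarz inequality gives

$$\sum_{k=1}^t|\langle\bar\xi,\mathbf w_k-\mathbf w^*\rangle|\le\sqrt{2YQ}.$$

The process $U_s=\sum_{k\le s}\langle\xi_k-\bar\xi,\mathbf w_k-\mathbf w^*\rangle$ is a martingale given $S$, and its squared increments sum to at most $4YQ$.

Condition on $S$, so that every variable takes finitely many values, and let $p\in\{1,3\}$. By (V.2) and Lemma 6(a),

$$\|Y\|_{L^p}\lesssim A+\|Q\|_{L^p}+\sqrt{\|Y\|_{L^p}\|Q\|_{L^p}},$$

and hence $\|Y\|_{L^p}\lesssim A+\|Q\|_{L^p}$. The conditional mean of $D_k(\mathbf w_k)$ given $j_1,\dots,j_{k-1}$ is $D_S(\mathbf w_k)$. The second inequality of Lemma 6(a) therefore gives $\|\sum_kD_S(\mathbf w_k)\|_{L^p}\lesssim\|Y\|_{L^p}$. Taking $L^p$ norms over $S$, we conclude that

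$$\|X\|_{L^p}\lesssim(A+\|Q\|_{L^p})/t.\tag{V.3}$$

Since $\mathbb E\xi_{\mathbf z}=0$ and $\mathbb E\|\xi_{\mathbf z}\|^2\le2\alpha L^*$, we have $\mathbb EQ\le2\alpha\tau L^*(1+t/n)$. This proves the first claim.

For the second claim, apply Lemma 6(b) to $L_S(\mathbf w^*)$, to $\bar\xi$, and, conditionally on $S$, to $V$. This yields

$$\|L_S(\mathbf w^*)\|_{L^3}\lesssim L^*+\frac Mn,\qquad\|\bar\xi\|_{L^6}^2\lesssim\frac\alpha n\Big(L^*+\frac Mn\Big),\qquad\|V\|_{L^3}\lesssim\alpha\tau\|L_S(\mathbf w^*)\|_{L^3}+\frac{\alpha M}{\beta_0}.$$

Thus $\|Q\|_{L^3}/t\lesssim\alpha\tau(L^*+M/n)(1/n+1/t)+M/t$. For $t\ge n$ and $\alpha\tau\le n$ this is $O(\mathcal E+M/n)$, and (V.3) finishes the proof. □

### B. Proofs on Excess Risk Bounds

The next lemma transfers a bound on $D_S$ to a bound on $D$.

**Lemma 8.** *There is an absolute constant $C$ such that, for all $x,B,u>0$, the following holds with probability at least $1-e^{-u}$. Every $\mathbf w$ with $\|\mathbf w-\mathbf w^*\|_\diamond\le B$ and $D_S(\mathbf w)\le x$ satisfies*

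$$D(\mathbf w)\le\varrho:=2x+C\alpha B^2(\omega^2+u)/n.$$

*Proof.* Let $K=\{\mathbf w:\|\mathbf w-\mathbf w^*\|_\diamond\le B,\ D(\mathbf w)\le\varrho\}$ and $Z=\sup_K|D_S-D|$. For $\mathbf w,\mathbf w'\in K$, the Lipschitz continuity of $\sqrt{D_{\mathbf z}}$ gives

$$\sum_{i=1}^n\big(D_{\mathbf z_i}(\mathbf w)-D_{\mathbf z_i}(\mathbf w')\big)^2\le\alpha n\big(D_S(\mathbf w)+D_S(\mathbf w')\big)\|\mathbf w-\mathbf w'\|^2\le2\alpha n(\varrho+Z)\|\mathbf w-\mathbf w'\|^2.$$

Let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussians. Given $S$, Lemma 6(c) compares $\sum_i\gamma_iD_{\mathbf z_i}(\mathbf w)$ with the process $\sqrt{2\alpha n(\varrho+Z)}\,\langle\boldsymbol\gamma,\mathbf w-\mathbf w^*\rangle$. The first process is symmetric and vanishes at $\mathbf w^*\in K$, so

$$\mathbb E_\gamma\sup_{\mathbf w\in K}\Big|\sum_i\gamma_iD_{\mathbf z_i}(\mathbf w)\Big|\le2B\omega\sqrt{2\alpha n(\varrho+Z)}.$$

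Gaussian symmetrization and Jensen's inequality give $\mathbb EZ\lesssim\sqrt{\alpha B^2\omega^2(\varrho+\mathbb EZ)/n}$. Hence $\mathbb EZ\le\varrho/8$ if $C$ is large.

On $K$, the variable $D_{\mathbf z}(\mathbf w)$ lies in $[0,b]$ with $b=\alpha B^2/2$, and its variance is at most $b\varrho$. For large $C$, Lemma 6(d) shows that $Z<\varrho/2$ with probability at least $1-e^{-u}$.

On this event, suppose that some $\mathbf w$ as in the statement has $D(\mathbf w)>\varrho$. The segment from $\mathbf w^*$ to $\mathbf w$ contains a point $\mathbf w'\in K$ with $D(\mathbf w')=\varrho$. By convexity, $D_S(\mathbf w')\le x\le\varrho/2$. Then $Z\ge\varrho/2$, a contradiction. □

*Proof of Theorem 1.* By convexity, $\mathbf w_1=0$ and $r_k\ge\lambda\|\cdot\|_\diamond$,

$$D_S(\bar{\mathbf w}_t)+\lambda\|\bar{\mathbf w}_t-\mathbf w^*\|_\diamond\le X.$$

Let $p\in\{1,3\}$ and $x_\delta=(2/\delta)^{1/p}\|X\|_{L^p}$. If $x_\delta=0$, then $\bar{\mathbf w}_t=\mathbf w^*$ almost surely. Otherwise, Markov's inequality gives $X\le x_\delta$ with probability at least $1-\delta/2$. Apply Lemma 8 with $x=x_\delta$, $B=x_\delta/\lambda$ and $u=\ln(2/\delta)$. By (III.1), with probability at least $1-\delta$,

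$$L(\bar{\mathbf w}_t)-L^*\lesssim x_\delta+\frac{\alpha(\omega^2+\ln(2/\delta))}{n\lambda^2}x_\delta^2.\tag{V.4}$$

Taking $p=1$ and using Lemma 7 proves (a). For (b), take $p=3$ and integrate the quantile bound (V.4) over $\delta\in(0,1)$. The claim follows from Lemma 7 because $\int_0^1\delta^{-2/3}\ln(2/\delta)\,d\delta<\infty$. □

*Proof of Corollary 2.* Here $\tau=1/(2\varepsilon_n)\le n$, $L^*/n\le\varepsilon_n^2$ and $M\le1$. Hence $\mathcal E+M/n\lesssim\lambda+\varepsilon_n$, and Theorem 1(b) gives

$$\mathbb E[L(\bar{\mathbf w}_t)]-L^*\lesssim\lambda+\varepsilon_n+\frac{\ln(2d)}n\Big(1+\frac{\varepsilon_n^2}{\lambda^2}\Big)\lesssim\varepsilon_n+\frac{\ln(2d)}n.\qquad\square$$

*Proof of Theorem 3.* Run the algorithm with the same $t$, $\beta_k$ and $r_k$ on a sample $S^+$ of size $n+1$, and call its output $\bar{\mathbf w}^+$. A fixed index $i$ is never drawn with probability $(1+1/n)^{-t}\ge e^{-t/n}$. Conditionally on this event, the indices are independent and uniform on the other $n$ positions. Thus $\bar{\mathbf w}^+$ is then distributed as $\bar{\mathbf w}_t$ and is independent of $\mathbf z_i$. Since $D_{\mathbf z_i}\ge0$,

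$$\mathbb E[D_{\mathbf z_i}(\bar{\mathbf w}^+)]\ge e^{-t/n}\,\mathbb E[D(\bar{\mathbf w}_t)].$$

Averaging over $i$ gives $\mathbb E[D(\bar{\mathbf w}_t)]\le e^{t/n}\mathbb E[D_{S^+}(\bar{\mathbf w}^+)]$. The last expectation is $O(\mathcal E)$ by convexity and Lemma 7 for sample size $n+1$. □

## VI. Proofs for the Lower Bounds

We use the interpolation criterion of [18]. We include its short proof because our family of points is infinite.

**Lemma 9.** *Let $(\mathbf w_\pi,g_\pi,f_\pi)_{\pi\in\Pi}$ be a bounded family in $\mathbb R^d\times\mathbb R^d\times\mathbb R$ such that*

$$I(\pi,\pi'):=f_{\pi'}-f_\pi-\langle g_\pi,\mathbf w_{\pi'}-\mathbf w_\pi\rangle\ge\|g_\pi-g_{\pi'}\|^2/\tau\qquad\text{for all }\pi,\pi'.\tag{VI.1}$$

*Then some convex $(\tau/2)$-smooth function $f$ on $\mathbb R^d$ satisfies $\nabla f(\mathbf w_\pi)=g_\pi$ for all $\pi$.*

*Proof.* The function $\phi(g)=\sup_\pi\{\langle g,\mathbf w_\pi\rangle-f_\pi+\|g-g_\pi\|^2/\tau\}$ is finite and $(2/\tau)$-strongly convex. By (VI.1), the supremum at $g=g_\pi$ is attained at $\pi$, so $\mathbf w_\pi\in\partial\phi(g_\pi)$. Take $f$ to be the convex conjugate of $\phi$. □

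In Subsections A–C, the constants hidden in $O(\cdot)$ and $\lesssim$ depend only on $\kappa$. We choose a small $\zeta>0$ depending on $\kappa$, assume $\lambda\le\zeta/\sqrt{n\tau}$, and then take the constant $C$ of Theorem 4 large enough.

### A. Construction of the Trajectories

**Parameters.** Let $\Lambda=\lambda\tau$, $J=1+\lceil16/\kappa^2\rceil$, $m=\lfloor t/(4J+4)\rfloor$ and $\rho=1/16$. Define

$$N=\max\big\{12n,\ \min\{\lceil\Lambda^{-2}\rceil,\lfloor d/(3J)\rfloor\}\big\},\qquad\epsilon=\zeta\min\{\Lambda,\ 1/(\Lambda N)\},$$

$$\epsilon_j=\epsilon\,\tau^{(j-J)/4}\ \ (j\in[J]),\qquad\theta=\epsilon/n,\qquad\mu=\theta m/(2nt).$$

We have $3JN\le d$ and $\Lambda\le\zeta\sqrt{\tau/n}\le\zeta$. Moreover,

$$\min\{1,\ d\Lambda^2/(6J)\}\le N\Lambda^2\le\max\{12n\Lambda^2,\ 2\}.$$

It follows that

$$\epsilon\le\zeta\Lambda,\qquad\Lambda N\epsilon\le\zeta,\qquad N\epsilon^2\le\zeta^2,\qquad(1+N\Lambda^2)/\tau\lesssim\zeta,\tag{VI.2}$$

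$$N\epsilon^2=\zeta^2\min\Big\{N\Lambda^2,\frac1{N\Lambda^2}\Big\}\gtrsim\zeta^2\min\Big\{1,\frac1{n\Lambda^2},d\Lambda^2\Big\}.\tag{VI.3}$$

Since $\tau^{(J-1)/4}\ge n^{4/\kappa}$ and $N\le n^{1/\kappa}$, we also have

$$\sqrt N\,\epsilon_1\le\epsilon/n^3\le\mu.\tag{VI.4}$$

**The code.** By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}\le4^{-n}$ of $\{0,1\}^N$. Greedy selection therefore gives $4^n$ words at pairwise distance at least $N/4$. Appending to each word its complement gives a map $G:\{0,1\}^{2n}\to\{0,1\}^{2N}$ with

$$\langle G(v),\mathbf 1\rangle=\|G(v)\|^2=N,\qquad\langle G(v),G(v')\rangle\le3N/4\quad(v\ne v').\tag{VI.5}$$

**The coordinates.** Write

$$\mathbf w=(q,x_0,x_1,\dots,x_J)\in\mathbb R\times\mathbb R^{2n}\times(\mathbb R^{2N})^J.$$

This uses at most $3JN\le d$ coordinates. The loss will ignore the others, which therefore stay at zero. The scalar $q$ is a clock. The block $x_0$ will record the indicator vector $v$ of the examples absent from $S$. The block $x_j$ will hold $G(v)$ at scale $\epsilon_j$.

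**The schedule.** Let $\varphi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. For integers $k$, put

$$\varphi_i(k)=\varphi(k/m-i),\qquad\dot\varphi_i(k)=t\big(\varphi_i(k+1)-\varphi_i(k)\big).$$

Then $\dot\varphi_i(k)=0$ unless $im\le k<(i+1)m$. Since $\varphi'$ is bounded and Lipschitz and $t/m\lesssim1$,

$$0\le\dot\varphi_i\lesssim1,\qquad|\varphi_i(k)-\varphi_i(k')|+|\dot\varphi_i(k)-\dot\varphi_i(k')|\lesssim|k-k'|/t.\tag{VI.6}$$

For $j\in[J]$, define

$$y_j(k,v)=\epsilon_j\big[(\varphi_{2j}-\varphi_{2j-1})(k)\,\mathbf 1+(\varphi_{2j-1}-\tfrac12\varphi_{2j+1})(k)\,G(v)\big].$$

The coordinates where $G(v)$ vanishes are first pushed below zero. All coordinates are then raised together, which reveals $G(v)$. Finally, block $j$ shrinks by one half while block $j+1$ goes through its first phase.

The positive part of $y_j$ and its negative discrete velocity are

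$$x_j(k,v):=(y_j(k,v))_+=\epsilon_j\chi_j(k)G(v),$$

$$p_j(k,v):=t\big(y_j(k,v)-y_j(k+1,v)\big)=\epsilon_j\big[(\dot\varphi_{2j-1}-\dot\varphi_{2j})(k)\,\mathbf 1+a_j(k)G(v)\big],$$

where $\chi_j=\varphi_{2j}-\frac12\varphi_{2j+1}\ge0$ and $a_j=\frac12\dot\varphi_{2j+1}-\dot\varphi_{2j-1}$. Let $x(k,v)$ and $p(k,v)$ be the concatenations over $j\in[J]$. Both vanish for $k<m$. By (VI.5), the quantity

$$e(k)=\sum_{l=0}^{k-1}\langle p(l,v),x(l+1,v)-x(l,v)\rangle$$

does not depend on $v$. Finally, let $\psi(k)=1-(1-1/t)^k$. For $0\le k,k'\le t$, we have $0\le\psi(k)\le3/4$ and $|\psi(k)-\psi(k')|\ge|k-k'|/(4t)$.

**The interpolation data.** A *state* is a triple $\pi=(k,v,x_0)$ with $0\le k\le t$, $v\in\{0,1\}^{2n}$ and $x_0\in[0,\mu]^{2n}$, such that $x_0=\mu\psi(k)v$ if $k\ge m$. Let $b_\pi=(\rho\psi(k),x_0)$ and $b^\circ=(\rho,\mu\mathbf 1)$, and set

$$\mathbf w_\pi=(b_\pi,x(k,v)),\qquad g_\pi=(b_\pi-b^\circ,p(k,v))-\Lambda\mathbf 1,$$

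$$f_\pi=\tfrac12\|b_\pi-b^\circ\|^2+e(k)-\Lambda\langle\mathbf 1,\mathbf w_\pi\rangle.$$

We add one more index $*$, with

$$\mathbf w_*=\mathbf w^*:=(\tfrac12,-\theta\mathbf 1,0,\dots,0),\qquad g_*=0,\qquad f_*=-\rho^2/2.$$

### B. Proofs on Convexity and Smoothness

**Lemma 10.** *These data satisfy (VI.1).*

*Proof.* We first consider two states $\pi=(k,v,x_0)$ and $\pi'=(k',v',x_0')$. The data of a state with time below $m$ do not depend on its word. We may therefore assume that $v=v'$ unless $k,k'\ge m$. Put

$$s=\frac{|k-k'|}t,\quad\Delta=\|b_\pi-b_{\pi'}\|^2,\quad H=\tfrac12\|G(v)-G(v')\|^2\le N,\quad\Sigma=H\sum_{j=1}^J\epsilon_j^2\dot\varphi_{2j+1}(k)\ge0.$$

The clock coordinate gives $\Delta\ge\rho^2s^2/16$. If $v\ne v'$, a coordinate where they differ gives $\Delta\ge\mu^2\psi(m)^2\gtrsim\mu^2$. With (VI.4), we obtain in all cases

$$s^2\lesssim\Delta,\qquad H\epsilon_1^2\lesssim\Delta.\tag{VI.7}$$

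*Lower bound on $I(\pi,\pi')$.* The terms involving $\Lambda$ cancel, and

$$\begin{aligned}I(\pi,\pi')=\frac\Delta2&+\big[e(k')-e(k)-\langle p(k,v),x(k',v)-x(k,v)\rangle\big]\\&+\langle p(k,v),x(k',v)-x(k',v')\rangle.\end{aligned}\tag{VI.8}$$

Up to sign, the bracket is the sum of $\langle p(l,v)-p(k,v),x(l+1,v)-x(l,v)\rangle$ over $\min(k,k')\le l<\max(k,k')$. By (VI.6) and (VI.2), it is $O(N\epsilon^2s^2)=O(\zeta^2s^2)$.

By (VI.5), the last term of (VI.8) equals $H\sum_j\epsilon_j^2a_j(k)\chi_j(k')$. We treat the two parts of $a_j$ separately.

- If $\dot\varphi_{2j+1}(k)\ne0$, then $\chi_j(k)\ge\frac12$. Hence $\chi_j(k')\ge\frac12-O(s)\ge\frac14-O(s^2)$.
- The product $\dot\varphi_{2j-1}\chi_j$ vanishes identically. If $\dot\varphi_{2j-1}(k)\chi_j(k')\ne0$, then $\chi_j(k)=\dot\varphi_{2j-1}(k')=0$, so both factors are $O(s)$ by (VI.6).

Thus $a_j(k)\chi_j(k')\ge\frac18\dot\varphi_{2j+1}(k)-O(s^2)$. By (VI.7), for small $\zeta$,

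$$I(\pi,\pi')\ge\frac\Delta2+\frac\Sigma8-O(\zeta^2s^2)\ge\frac\Delta4+\frac\Sigma8.\tag{VI.9}$$

*Upper bound on the gradient difference.* We have

$$\begin{aligned}\|g_\pi-g_{\pi'}\|^2&\le\Delta+2\|p(k,v)-p(k,v')\|^2+2\|p(k,v')-p(k',v')\|^2\\&\le\Delta+4H\sum_j\epsilon_j^2a_j(k)^2+O(\zeta^2s^2).\end{aligned}$$

Now $a_j^2\lesssim\dot\varphi_{2j+1}+\dot\varphi_{2j-1}$, and $\epsilon_j^2=\sqrt\tau\,\epsilon_{j-1}^2$ for $j\ge2$. Shifting the index gives

$$H\sum_j\epsilon_j^2a_j(k)^2\lesssim\sqrt\tau\,\Sigma+H\epsilon_1^2.$$

By (VI.7), $\|g_\pi-g_{\pi'}\|^2\lesssim\Delta+\sqrt\tau\,\Sigma$. Since $\tau\ge n^\kappa$ is large, this and (VI.9) prove (VI.1) for two states.

*Pairs involving $*$.* Outside the clock coordinate, the entries of $g_\pi$ are $O(\Lambda)$, and $\mathbf w_\pi$ and $\mathbf w^*$ have $\ell_1$ norm $O(N\epsilon)$. Also, $|e(k)|\lesssim N\epsilon^2$. By (VI.2) and $\Lambda\le\zeta$,

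$$f_\pi=\tfrac12\rho^2(1-\psi(k))^2+O(\zeta),\qquad\|g_\pi\|^2/\tau=O(\zeta),$$

$$-\langle g_\pi,\mathbf w^*-\mathbf w_\pi\rangle\ge\tfrac\rho4\big(\tfrac12-\rho\big)-O(\zeta).$$

Consequently,

$$I(*,\pi)\ge\frac{\rho^2}2-O(\zeta),\qquad I(\pi,*)\ge-\rho^2+\frac\rho4\Big(\frac12-\rho\Big)-O(\zeta)=\frac{3\rho}{64}-O(\zeta).$$

Both exceed $\|g_\pi\|^2/\tau$ when $\zeta$ is small. □

### C. Proofs on Overfitting

*Proof of Theorem 4.* Let $f$ be the function supplied by Lemmas 9 and 10. Let $\mathbb P$ be uniform on $[2n]$, and let $\mathcal K_i$ be the closed convex cone generated by $\{G(v):v_i=0\}$. Define

$$\ell(\mathbf w;i)=\frac1\tau\Big[f(\mathbf w)-f(\mathbf w^*)+\frac12(x_{0,i}+\theta)^2\Big]+\frac14\operatorname{dist}^2(x_J,\mathcal K_i).\tag{VI.10}$$

This loss is convex. It is $1$-smooth, because $f/\tau$ is $\frac12$-smooth and the two remaining terms are $\frac12$-smooth functions of different blocks. Since $\nabla f(\mathbf w^*)=0$, the loss is nonnegative and vanishes at $\mathbf w^*$. Hence $L^*=0$. Also $\|\mathbf w^*\|_1=\frac12+2\epsilon\le1$.

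Fix any sample $S$, and let $v_i=1$ if and only if $i$ does not occur in $S$. We work on the event that every index in $[n]$ is drawn at least $m/(2n)$ times in the first $m$ iterations. By the Chernoff bound, this event fails with probability at most $ne^{-m/(8n)}\le1/n$.

*The iterates follow the prescribed trajectory.* We claim that for $0\le k\le t$, we have $\mathbf w_{k+1}=\mathbf w_{\pi_k}$ for a state $\pi_k=(k,v,x_0^k)$ with $x^k_{0,i}=\mu\psi(k)$ whenever $v_i=1$. This holds for $k=0$.

Assume it holds for all $l<k$, and let $i_l=\mathbf z_{j_{l+1}}$. Since $v_{i_l}=0$, the block $x_J(l,v)$ lies in $\mathcal K_{i_l}$. The distance term in (VI.10) then has zero gradient, so

$$\tau\nabla\ell(\mathbf w_{l+1};i_l)=g_{\pi_l}+(x^l_{0,i_l}+\theta)\,\mathbf e_{0,i_l},$$

where $\mathbf e_{0,i}$ is the unit vector of the coordinate $x_{0,i}$. Each entry of this vector is at most $-\Lambda+O(\epsilon)\le0$. The soft thresholding in (III.2) therefore reduces to $\mathbf w_{k+1}=(\mathbf y)_+$, where

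$$\mathbf y=-\frac1t\sum_{l=0}^{k-1}\Big[\big(b_{\pi_l}-b^\circ,\ p(l,v)\big)+(x^l_{0,i_l}+\theta)\,\mathbf e_{0,i_l}\Big].$$

We check the blocks of $\mathbf y$ in turn.

- The clock equals $\frac\rho t\sum_{l<k}(1-\psi(l))=\rho\psi(k)$.
- For $j\in[J]$, block $j$ telescopes to $y_j(k,v)$, whose positive part is $x_j(k,v)$.
- If $v_i=1$, example $i$ is never drawn, and coordinate $(0,i)$ equals $\frac\mu t\sum_{l<k}(1-\psi(l))=\mu\psi(k)$.
- If $v_i=0$, coordinate $(0,i)$ is at most $\mu-\frac\theta t\,|\{l<k:i_l=i\}|$. This is always at most $\mu$. For $k\ge m$, it is at most $\mu-\theta m/(2nt)=0$.

This proves the claim.

*The output has large risk.* We have $\chi_J(k)=\frac12$ for all $k\ge(2J+2)m$, and $(2J+2)m\le t/2$. Hence, for both $\bar{\mathbf w}_t$ and $\mathbf w_{t+1}$, the last block equals $\epsilon\chi G(v)$ for some $\chi\ge\frac14$.

Let $\mathbf u=G(v)-\frac34\mathbf 1$. By (VI.5), $\|\mathbf u\|^2=5N/8$ and $\langle\mathbf u,G(v)\rangle=N/4$, while $\langle\mathbf u,G(v')\rangle\le0$ for all $v'\ne v$. If $v_i=1$, then $\langle\mathbf u,\cdot\rangle\le0$ on $\mathcal K_i$, and so

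$$\operatorname{dist}^2(\epsilon\chi G(v),\mathcal K_i)\ge\frac{(\epsilon\chi N/4)^2}{5N/8}\ge\frac{N\epsilon^2}{160}.$$

At least half of the $i\in[2n]$ have $v_i=1$. The population risk of either output is therefore at least $N\epsilon^2/1280$, and (VI.3) completes the proof. □

### D. Proofs on the Worst-Case Risk

*Proof of Corollary 5.* On the given class, $\mathcal E+M/n\lesssim\lambda+1/\tau$. The upper bound follows from Theorem 1(b).

For the lower bound, consider first the deterministic loss $\frac a2(w-1)^2$ of a single coordinate $w$. If $a=\lambda$, all iterates are zero and the excess risk is $\lambda/2$. If $a=1/(2\tau)$, induction gives $0\le w_{k+1}\le a\tau k/t\le\frac12$, so the excess risk is at least $1/(16\tau)$. Hence $\mathfrak R\gtrsim\lambda+1/\tau$.

Let $c_0,C_0$ be the constants of Theorem 4 for $\kappa=1/2$. If $\lambda>c_0/\sqrt{n\tau}$, then $1/(n\lambda^2\tau^2)\lesssim1/\tau$ and we are done. Otherwise, apply Theorem 4 in dimension $\lceil C_0n\rceil$ and pad with unused coordinates. Since $n\lambda^2\tau^2\ge1$, it gives $\mathfrak R\gtrsim1/(n\lambda^2\tau^2)$. □

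## VII. Conclusion

On smooth convex losses, stochastic RDA generalizes with a penalty as large as its bias allows. For a bounded number of passes, this holds for every convex regularizer and in every dimension. For many passes with an $\ell_1$ penalty and $\tau=\sqrt n$, the worst-case risk contains an additional term $(n\lambda)^{-2}$, which places the threshold for the optimal rate at $n^{-3/4}$.

Three questions remain open. The bounds in Corollary 5 differ by a factor $\ln d$. We do not know whether the moment condition in Theorem 1(b) can be dropped. We also have not determined how far below $n^{-3/4}d^{-1/2}$ the parameter $\lambda$ must fall before multi-pass RDA recovers the rate of unregularized SGD.
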